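# On Weak Admissibility and Modularization in Non-Flat Assumption-Based Argumentation: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Berthold, Blümel, and Rapberger on weakly admissible sets in finite, possibly non-flat, assumption-based argumentation (ABA). It states that these sets satisfy modularization, include the admissible sets, and are unaffected by paradoxical attacks and supports, while five other principles fail. We give a short, self-contained proof of this theorem and of the converse of modularization. The proof replaces the recursion through iterated reducts by one transitive relation on the sets of arguments of the original framework. We also examine the wider claim that all classical, strong, and weak semantics of that work satisfy modularization. This claim is false: exactly four of the eleven semantics do. For six of the other seven, we restore the property by restricting the supports or by amending weak defense.

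## 1 Introduction

Assumption-based argumentation (ABA) (Bondarenko et al. 1997) models reasoning with conflicting information by asking which sets of assumptions can be accepted together. Most answers rest on *admissibility* (Dung 1995), which requires a set to counter its attackers. *Weak admissibility* (Baumann, Brewka, and Ulbricht 2020b) asks for less. An attacker matters only if it is itself weakly admissible in the *reduct*, the framework left after deleting the accepted and the defeated arguments. The main structural property of this notion is *modularization*: an extension, joined with an extension of its reduct, is again an extension (Baumann, Brewka, and Ulbricht 2020a).

Blümel, König, and Ulbricht (2024) carried weak admissibility over to flat ABA. Berthold, Blümel, and Rapberger (2025), henceforth BBR, treat the general case, where assumptions can be derived. Their main theorem on weak admissibility (BBR, Theorem 6.9) determines which of eight principles it satisfies.

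The only proof we know of is theirs. For modularization, it shows that reducts preserve closedness and that two successive reducts equal a single one, and then runs an induction with separate cases for conflicts and for defense. For paradoxical attacks and supports, it follows the deleted link into the reduct. This takes two more inductions, each with two inclusions and three cases, and a further induction inside one case.

We avoid this bookkeeping by keeping the framework fixed and recording only the set of arguments put forward so far, which may contain conflicts. We obtain the following results, all for finite frameworks.

- We express weak admissibility by a relation $\sqsubseteq$ between sets of arguments and prove the theorem from it. Modularization follows from transitivity, its converse is immediate, and one argument covers paradoxical attacks and supports together. Only one lemma inspects a reduct, and reducts are never composed. *(Section 4)*
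- BBR also assert modularization for the classical semantics, the strong semantics, and all semantics derived from weak admissibility (Propositions 4.6, 5.5, and 6.6, and Theorem 5.11). These statements cannot be proved in full, as we show by counterexamples with five arguments. We determine exactly which semantics are modular. *(Section 5)*
- We restore modularization for the classical and strong versions of admissible and preferred semantics when unions of closed sets are closed. For weakly complete and weakly grounded semantics, we restore it by amending weak defense in a way that leaves flat ABA unchanged. *(Section 6)*

Two steps of our proof descend from earlier ones. The induction for transitivity is a reduced form of the modularization argument that goes back to Baumann, Brewka, and Ulbricht (2020a) and is used by BBR. The closedness step in Lemma 4.4 adapts the argument for Proposition 4.5 of BBR. Growing sets of arguments also occur in dispute games, such as those of Andrews, San Mauro, and Spoerl (2026) for a different weak semantics. In work on splitting, which uses another reduct, Berthold et al. (2026, Example 40) observe that modifying a support can create a spurious defense. A related effect underlies our Example 5.1.

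Proofs are collected in the appendix and use no outside results. Appendix A and Example 4.6 make up the entire proof of the main theorem.

## 2 Background

### 2.1 Assumption-based Argumentation

An *ABA framework* (ABAF) $\mathcal D$ consists of a finite set of atoms, a finite set of rules $p_0\leftarrow p_1,\dots,p_n$ with $n\ge 0$, a set $\mathcal A$ of atoms called *assumptions*, and a *contrary* atom $\overline a$ for each $a\in\mathcal A$. For $T\subseteq\mathcal A$, we write $T\vdash p$ if $p$ has a finite derivation tree whose leaves, apart from empty rule bodies, are exactly the members of $T$. The ABAF is *flat* if no assumption is the head of a rule. By $\mathcal D{\downarrow_B}$ we denote the ABAF with the same atoms and rules in which only the members of $B\subseteq\mathcal A$ are assumptions.

### 2.2 Bipolar Set-based Abstract Argumentation

The definitions below follow Berthold, Rapberger, and Ulbricht (2024) and BBR.

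**Definition 2.1.** A *bipolar set-based argumentation framework* (BSAF) is a triple $F=(A,R,S)$, where $A$ is a finite set of arguments and $R,S\subseteq 2^A\times A$ are the *attacks* and *supports*. An attack or support $(T,h)$ is a *link* with *tail* $T$ and *head* $h$. For $E\subseteq A$, let
$$E^+=\{h\mid (T,h)\in R\text{ for some }T\subseteq E\}.$$
The set $E$ *attacks* the members of $E^+$ and every set that meets $E^+$. It is *conflict-free* if it does not attack itself. It is *closed* if $h\in E$ whenever $(T,h)\in S$ and $T\subseteq E$. It *defends* an argument or a set if it attacks every closed set that attacks this argument or set.

**Definition 2.2.** A set is *admissible* ($\mathit{adm}$) if it is closed, conflict-free, and defends itself. It is *complete* ($\mathit{com}$) if, in addition, it contains all arguments it defends. The *grounded* sets ($\mathit{grd}$) are the minimal complete sets, and the *preferred* sets ($\mathit{pref}$) are the maximal admissible sets.

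A set $E$ is *strongly defended* if it is conflict-free and each $a\in E$ is defended by a strongly defended subset of $E\setminus\{a\}$. Closed, strongly defended sets are *strongly admissible* ($\mathit{adm}^s$). Those containing all arguments they defend form $\mathit{com}^s$, and the maximal ones form $\mathit{pref}^s$.

Defense is monotone in the defending set, so strongly admissible sets are admissible. We need the reduct only for closed, conflict-free sets.

**Definition 2.3.** Let $E$ be closed and conflict-free. The *reduct* $F^E$ has the arguments $A^E=A\setminus(E\cup E^+)$. Its links arise from the links $(T,h)$ of $F$ with $T\cap E^+=\emptyset$:

- if $h\in A^E$, then $(T\setminus E,h)$ is a link of the same kind in $F^E$;
- if $(T,h)$ is a support and $h\in E^+$, then $(T\setminus E,t)$ is an attack in $F^E$ for each $t\in T\setminus E$.

We call attacks of the second form *constraints*.

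This is the construction that BBR describe step by step before their Definition 4.3. Their displayed formulas contain three slips, which we have corrected: $T\subseteq A$ for $T\subseteq E$ in $E^+$, $R^E$ for $R$ inside the definition of $R^E$, and the omission of $T\cap E^+=\emptyset$ for constraints.

**Definition 2.4.** A set $E$ is *weakly admissible*, $E\in\mathit{adm}^w(F)$, if it is closed and conflict-free and there is no $E'\in\mathit{adm}^w(F^E)$ such that $E\cup E'$ attacks $E$.

Such a set $E$ *weakly defends* $X$ if, for each closed $Y$ attacking $X$, either $E$ attacks $Y$ or both of the following hold:

1. there is no $E'\in\mathit{adm}^w(F^E)$ with $Y\subseteq E\cup E'$;
2. $X$ is contained in a member of $\mathit{adm}^w(F)$.

It is *weakly complete* ($\mathit{com}^w$) if it weakly defends none of its proper supersets. The minimal weakly complete sets form $\mathit{grd}^w$, and the maximal weakly admissible sets form $\mathit{pref}^w$.

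BBR phrase weak admissibility in terms of attacks $(T,h)$ with $h\in E$, $T\cap E^+=\emptyset$, and $T\cap A^E\subseteq E'$. The last two conditions say precisely that $T\subseteq E\cup E'$. The recursion terminates because the empty set cannot be attacked and every other set has a smaller reduct.

**ABA and BSAF.** An ABAF $\mathcal D$ induces a BSAF $F_{\mathcal D}$ on $\mathcal A$, with an attack $(T,h)$ if $T\vdash\overline h$ and a support $(T,h)$ if $T\vdash h$. As in BBR, the extensions of $\mathcal D$ are those of $F_{\mathcal D}$, so results for all BSAFs apply to ABA.

In examples, we write $T\to h$ for attacks and $T\Rightarrow h$ for supports, omitting braces around singletons. Suppose that no head of a support of $F$ occurs in any tail. Take fresh contraries, a rule $\overline h\leftarrow T$ for each attack, and a rule $h\leftarrow T$ for each support. This ABAF induces $F$, up to trivial supports $a\Rightarrow a$, which affect no semantics. All frameworks in Section 5 have this form, so they are counterexamples for ABA as well.

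## 3 Desiderata

We recall the principles considered by BBR. Modularization and its converse are stated for a semantics $\sigma$, a set $E\in\sigma(F)$, and a set $E'\subseteq A^E$.

- **(M)** Modularization: $E'\in\sigma(F^E)$ implies $E\cup E'\in\sigma(F)$.
- **(CM)** Converse Modularization: $E\cup E'\in\sigma(F)$ implies $E'\in\sigma(F^E)$.

**Definition 3.1.** A support $(T,h)$ is *paradoxical* if $T\neq\emptyset$ and each $t\in T$ is the head of an attack $(T',t)$ with $\emptyset\neq T'\subseteq T$. An attack $(T,h)$ is *paradoxical* if the same holds with the added requirement $h\notin T'$.

We state the remaining principles directly for the weak semantics.

- **(L)** Liberalization: $\mathit{adm}(F)\subseteq\mathit{adm}^w(F)$.
- **(PRS)** Paradoxical Attacks/Supports: deleting a paradoxical link does not change $\mathit{adm}^w(F)$.
- **(PA)** Paradoxical Assumptions: $\{a\}\vdash\overline a$ implies $\mathit{adm}^w(\mathcal D)=\mathit{adm}^w(\mathcal D{\downarrow_{\mathcal A\setminus\{a\}}})$.
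- **(F)** Fundamental Lemma: if $E\in\mathit{adm}^w(F)$ defends $a$, then $E\cup\{a\}\in\mathit{adm}^w(F)$.
- **(NE)** Non-empty: each of the four weak semantics has an extension.
- **(SR)** Semantics Relations: $\mathit{pref}^w(F)\cup\mathit{grd}^w(F)\subseteq\mathit{com}^w(F)\subseteq\mathit{adm}^w(F)$.
- **(MC)** Maximal Complete: $\mathit{pref}^w(F)$ consists of the maximal members of $\mathit{com}^w(F)$.

Another semantics $\sigma$ satisfies **(PRS)** if the deletion never changes $\sigma(F)$.

## 4 Weak Admissibility as a Transitive Relation

### 4.1 The Relation for BSAFs

Suppose that the arguments in $U$ have been put forward and are no longer questioned. We allow $U$ to be enlarged if no allowed further enlargement attacks the new arguments.

**Definition 4.1.** Let $F=(A,R,S)$ be a BSAF and $U,V\subseteq A$. We write $U\sqsubseteq V$ if
$$U\subseteq V,\qquad V\text{ is closed},\qquad\text{and no }Z\text{ with }V\sqsubseteq Z\text{ attacks }V\setminus U.$$

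The last condition is vacuous for $V=U$, so this is a recursion on $|A\setminus U|$. In particular, $V\sqsubseteq V$ for every closed $V$. Two observations follow at once.

- **(O1)** If $U\sqsubseteq V$, then $V$ does not attack $V\setminus U$.
- **(O2)** If $U\sqsubseteq V$ and $U\subseteq U'\subseteq V$, then $U'\sqsubseteq V$.

It is essential that $V$ may attack $U$.

**Example 4.2.** Consider the cycle $a\to b\to c\to a$. By (O1), no $Z$ with $\{a,c\}\sqsubseteq Z$ contains $b$, so no such $Z$ attacks $c$. Hence $\{a\}\sqsubseteq\{a,c\}$. Since $\{a,c\}$ attacks $a$, we get $\emptyset\not\sqsubseteq\{a\}$.

**Proposition 4.3.** *The relation $\sqsubseteq$ is transitive.*

Next we show that passing to $F^E$ amounts to starting from $E$. Given a closed, conflict-free set $E$, let $\sqsubseteq^E$ be the relation of $F^E$. Call a set $V$ *regular* if $V\subseteq A^E$ and $E\cup V$ is closed in $F$. Note that $\emptyset$ is regular.

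**Lemma 4.4.** *Let $E$ be closed and conflict-free, and let $U$ be regular.*

1. *$U$ is closed in $F^E$, and it attacks there the same arguments of $A^E$ as $E\cup U$ attacks in $F$.*
2. *For $V\subseteq A\setminus E$, we have $U\sqsubseteq^E V$ iff $E\cup U\sqsubseteq E\cup V$. In this case, $V$ is regular.*

Thus one relation describes weak admissibility both in $F$ and in its reducts.

**Proposition 4.5.** *Let $F=(A,R,S)$ be a BSAF and $E\subseteq A$.*

1. *$E\in\mathit{adm}^w(F)$ iff $\emptyset\sqsubseteq E$.*
2. *If $E$ is closed and conflict-free and $E'\subseteq A\setminus E$, then $E'\in\mathit{adm}^w(F^E)$ iff $E\sqsubseteq E\cup E'$.*

### 4.2 Consequences for ABA

Modularization now says that $\emptyset\sqsubseteq E\sqsubseteq E\cup E'$ implies $\emptyset\sqsubseteq E\cup E'$. A paradoxical link is irrelevant because, by (O1), no step of $\sqsubseteq$ can complete its tail. For the negative results, one framework suffices. BBR use it in their appendix for the classical semantics.

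**Example 4.6.** Let $\mathcal D$ have the assumptions $a,b$ and the rules $b\leftarrow a$ and $\overline b\leftarrow b$. The only closed, conflict-free set is $\emptyset$, so $\mathit{adm}^w(\mathcal D)=\mathit{pref}^w(\mathcal D)=\{\emptyset\}$. As $a$ is unattacked, $\emptyset$ both defends and weakly defends $\{a\}$. Hence there is no weakly complete set, and **(F)**, **(NE)**, **(SR)**, and **(MC)** fail. So does **(PA)**, because $\{a\}$ is weakly admissible in $\mathcal D{\downarrow_{\{a\}}}$. After adding the rule $a\leftarrow$ to $\mathcal D$, there is not even a weakly admissible set.

We arrive at Theorem 6.9 of BBR, together with the converse of modularization.

**Theorem 4.7.** *The semantics $\mathit{adm}^w$ satisfies **(L)**, **(PRS)**, **(M)**, and **(CM)** on all finite BSAFs, and hence on all finite ABAFs. On finite ABAFs, it violates **(F)**, **(PA)**, **(NE)**, **(SR)**, and **(MC)**.*

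**Corollary 4.8.** *The semantics $\mathit{pref}^w$ satisfies **(PRS)**, **(M)**, and **(CM)** on all finite BSAFs.*

## 5 Where Modularization Fails

### 5.1 Classical and Strong Admissibility

Classical defense is directed against closed attackers, and these need not contain $E$. An attacker that is closed in $F$ may therefore support further arguments in $F^E$ and become easier to counter there.

**Example 5.1.** Let $F$ have the arguments $a,b,e,y,z$ and the links
$$y\to y,\qquad y\to a,\qquad b\to z,\qquad \{e,y\}\Rightarrow z,\qquad b\Rightarrow a.$$
The closed sets $\{y\}$ and $\{a,b\}$ attack $a$ and $z$, respectively. They are attacked only by sets containing the self-attacker $y$. So no admissible set contains $y$, $a$, or $z$, and by closedness none contains $b$. Thus $E=\{e\}$, which is strongly admissible, is the greatest admissible set.

The reduct $F^E$ has the same attacks and the supports $y\Rightarrow z$ and $b\Rightarrow a$. Here every closed attacker of $a$ contains $z$, so the unattacked set $\{b\}$ defends $a$. Hence $E'=\{a,b\}$ is strongly admissible in $F^E$. It is also a maximal conflict-free set there.

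But $E\cup E'$ is not admissible in $F$. So **(M)** fails for $\mathit{adm}$, $\mathit{pref}$, $\mathit{adm}^s$, and $\mathit{pref}^s$. Since $E^+=\emptyset$, constraints play no role in this example.

Defense against closed attackers also affects Theorem 7.8 of BBR. It asserts, among other things, that there is a unique maximal *strongly $\Gamma$-admissible* set. These are the strongly defended sets that contain every argument of their least closed superset which they defend. For $a\Rightarrow z$, $b\to z$, $a\to c$, both $\{a\}$ and $\{b,c\}$ qualify, and no conflict-free set contains both.

### 5.2 Complete and Grounded Semantics

We first separate two ways in which a set can be weakly defended.

**Proposition 5.2.** *A weakly admissible set $E$ weakly defends $X$ iff at least one of the following holds:*

- **(W1)** *$E$ defends $X$;*
- **(W2)** *$X$ is contained in a weakly admissible set, and no $Z$ with $E\sqsubseteq Z$ attacks $X$.*

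In the examples, we use that $E\sqsubseteq V$ for every weakly admissible $V\supseteq E$, by (O2).

**Example 5.3.** Let $F$ have the arguments $e,h,p,q,x$ and the links
$$e\to h,\qquad p\to q,\qquad q\to p,\qquad q\to x,\qquad x\Rightarrow h.$$
The admissible set $E=\{e\}$ attacks none of the closed sets $\{e\},\{p\},\{q\}$, so it is complete. Its only closed, conflict-free proper supersets are $\{e,p\}$ and $\{e,q\}$. These are admissible and attack each other. So no proper superset of $E$ satisfies (W1) or (W2), and $E$ is weakly complete.

The reduct $F^E$ consists of $p\to q$, $q\to p$, $q\to x$, and the constraint $x\to x$. There, $E'=\{p\}$ is admissible, is a maximal conflict-free set, and defends neither $q$ nor $x$. So it is complete and weakly complete.

In $F$, however, $E\cup E'$ defends $\{e,p,x\}$. Thus **(M)** fails for $\mathit{com}$ and $\mathit{com}^w$.

**Example 5.4.** Let $F$ have the arguments $a,h,e,p,q$ and the links
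$$a\Rightarrow h,\qquad a\to h,\qquad a\to e,\qquad a\to p,\qquad p\to q,\qquad q\to p.$$
Put $B=\{e,p,q\}$. If $U\subseteq B$ and $U\sqsubseteq V$, then $V\subseteq B$. Indeed, otherwise $h\in V\setminus U$ by closedness. As $a$ is unattacked, we would have $V\sqsubseteq V\cup\{a\}$, and this set attacks $h$. Together with (O1), this shows that the weakly admissible sets are the conflict-free subsets of $B$.

The sets $\emptyset$ and $\{q\}$ defend themselves and $a$, so they are not weakly complete. No subset of $B$ attacks $\{a,h\}$, so none defends $e$ or $p$. The two weakly admissible proper supersets of $E=\{e\}$ attack each other. By Proposition 5.2, $E$ is weakly complete, and hence weakly grounded.

The reduct $F^E$ is $F$ without $e$. By the same reasoning, its weakly admissible sets are $\emptyset,\{p\},\{q\}$, and only $\{p\}$ is weakly complete. Since $\{e,p\}$ properly contains $E$, it is not weakly grounded in $F$. So **(M)** fails for $\mathit{grd}^w$. The choice $E'=\emptyset$ refutes **(CM)** for $\mathit{com}^w$ and $\mathit{grd}^w$.

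These examples account for all failures of modularization.

**Theorem 5.5.** *Among the eleven semantics of Definitions 2.2 and 2.4, exactly $\mathit{grd}$, $\mathit{com}^s$, $\mathit{adm}^w$, and $\mathit{pref}^w$ satisfy **(M)** on all finite BSAFs. The same holds for finite ABAFs.*

BBR formulate **(PRS)** for $\mathit{adm}^w$, but their proof also claims it for $\mathit{com}^w$ and $\mathit{grd}^w$. This extension fails too.

**Example 5.6.** Let $F$ consist of $s\to s$, $s\to a$, $a\to h$, and $a\Rightarrow h$. The closed, conflict-free sets are $\emptyset$ and $\{h\}$. The latter is attacked by $\{a\}\in\mathit{adm}^w(F^{\{h\}})$, so only $\emptyset$ is weakly admissible. It defends no argument, and hence is weakly complete and weakly grounded. After deleting the paradoxical attack $s\to a$, it defends $a$ and is neither.

## 6 Restoring Modularization

Example 5.1 depends on the closed sets $\{e\}$ and $\{y\}$ having a union that is not closed. This cannot happen if every support has at most one argument in its tail.

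**Proposition 6.1.** *Let $F$ be a finite BSAF in which the union of any two closed sets is closed. Then **(M)** holds in $F$ for $\mathit{adm}$, $\mathit{pref}$, $\mathit{adm}^s$, and $\mathit{pref}^s$.*

By Example 5.3, this hypothesis does not suffice for $\mathit{com}$.

For the weak semantics, the failures come from (W1). It lets a set weakly defend arguments that cannot be accepted together with it. We therefore drop this alternative.

**Definition 6.2.** A weakly admissible set $E$ belongs to $\mathit{com}^{w*}(F)$ if no $X\supsetneq E$ satisfies (W2). The minimal such sets form $\mathit{grd}^{w*}(F)$.

**Theorem 6.3.** *The semantics $\mathit{com}^{w*}$ and $\mathit{grd}^{w*}$ satisfy **(M)**, **(CM)**, and **(PRS)** on all finite BSAFs. If every set is closed, as in flat ABA, they coincide with $\mathit{com}^w$ and $\mathit{grd}^w$.*

## 7 Conclusion

We described weak admissibility in finite, possibly non-flat, ABA by one transitive relation on sets of assumptions. Modularization, its converse, liberalization, and invariance under paradoxical links each follow from this description in a few lines.

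Weak admissibility behaves well under the reduct because every attacker it takes into account is a closed superset of the set under attack. Classical defense lacks this feature, and seven of the eleven semantics are not modular. Our results for classical and strong admissibility need a restriction on supports, and we offer no repair for classical complete semantics. A reduct that retains the original closures of attackers, perhaps along the lines of Berthold et al. (2026), might close these gaps.

## A Omitted Proofs of Section 4

**Proof of Proposition 4.3.** Let $U\sqsubseteq V\sqsubseteq Z$. We use induction on $|A\setminus U|$ and may assume $U\neq V$. Suppose $Z\sqsubseteq Y$. Since $V\sqsubseteq Z$, the set $Y$ does not attack $Z\setminus V$. By induction $V\sqsubseteq Y$, so $Y$ does not attack $V\setminus U$ either. Hence $U\sqsubseteq Z$. ∎

**Proof of Lemma 4.4.** (1) The closed set $E\cup U$ is disjoint from $E^+$, so $U$ contains no tail of a constraint. The other links of $F^E$ with tail in $U$ are exactly those arising from links $(T,h)$ of $F$ with $T\subseteq E\cup U$ and $h\in A^E$. Both claims follow.

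(2) Each side implies $U\subseteq V$. We first show that each side also implies that $V$ is regular.

If $E\cup U\sqsubseteq E\cup V$, then $E\cup V$ is closed, and $V\setminus U$ avoids $E^+$ by (O1). So $V$ is regular.

If $U\sqsubseteq^E V$, then $V\subseteq A^E$. Suppose that some support $(T,h)$ has $T\subseteq E\cup V$ and $h\notin E\cup V$. As $V$ is closed in $F^E$, we have $h\in E^+$. As $E\cup U$ is closed, $T$ contains some $t\in V\setminus U$. The constraint $(T\setminus E,t)$ then contradicts (O1) in $F^E$. So $V$ is regular.

It remains to prove the equivalence for regular $V\supseteq U$. We use induction on $|A\setminus U|$. Both closedness conditions hold, by (1), so we may assume $V\neq U$. By induction, the sets $Y$ with $E\cup V\sqsubseteq Y$ are exactly the sets $E\cup Z$ with $V\sqsubseteq^E Z$, and each such $Z$ is regular. By (1), $Z$ attacks $V\setminus U$ in $F^E$ iff $E\cup Z$ attacks it in $F$. So the two instances of Definition 4.1 agree. ∎

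**Proof of Proposition 4.5.** By Lemma 4.4 with $U=\emptyset$, item (2) follows from item (1) applied to $F^E$. We prove (1) by induction on $|A|$.

Both sides imply that $E$ is closed and conflict-free, the right side by (O1). For $E=\emptyset$, neither says more. Otherwise $F^E$ has fewer arguments than $F$, so (2) holds for $E$. The remaining condition in Definition 2.4 then says that no $Z$ with $E\sqsubseteq Z$ attacks $E$. This is the remaining condition for $\emptyset\sqsubseteq E$. ∎

**Proof of Theorem 4.7.** Example 4.6 gives the negative claims. For the others, we use Proposition 4.5.

**(M)** and **(CM).** Let $\emptyset\sqsubseteq E$. If $E\sqsubseteq E\cup E'$, then $\emptyset\sqsubseteq E\cup E'$ by transitivity. The converse is (O2).

**(L).** Let $E$ be admissible and $E\sqsubseteq Z$. Then $E$ attacks neither itself nor, by (O1), $Z\setminus E$. Since $Z$ is closed and $E$ defends itself, $Z$ does not attack $E$. Hence $\emptyset\sqsubseteq E$.

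**(PRS).** Let $F'$, with relation $\sqsubseteq'$, arise by deleting a paradoxical link $(T,h)$. The attacks $(T',t)$ of Definition 3.1 survive, since a deleted attack $(T,h)=(T',t)$ would have $h\in T'$. So $T$ attacks each of its members in both frameworks.

Call a set *safe* if it does not contain $T$. A safe set is closed in $F$ iff it is closed in $F'$, and it attacks the same arguments in both. If $U$ is safe and $U\sqsubseteq V$ or $U\sqsubseteq' V$, then $V$ is safe, as otherwise $V$ would attack a member of $T\setminus U$, contrary to (O1).

Thus, for safe $U$, Definition 4.1 involves only safe sets, on which the two frameworks agree. Induction on $|A\setminus U|$ gives $U\sqsubseteq V$ iff $U\sqsubseteq' V$. Take $U=\emptyset$, which is safe because $T\neq\emptyset$. ∎

**Proof of Corollary 4.8.** **(PRS)** passes from $\mathit{adm}^w$ to its maximal members. If $E\in\mathit{pref}^w(F)$, then Theorem 4.7 gives $\mathit{adm}^w(F^E)=\{\emptyset\}$. So $E'\in\mathit{pref}^w(F^E)$ and $E\cup E'\in\mathit{pref}^w(F)$ are both equivalent to $E'=\emptyset$. ∎

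## B Omitted Proofs of Section 5

**Proof of Proposition 5.2.** Condition (W1) always implies weak defense. If $X$ lies in no weakly admissible set, the two are equivalent by definition, and (W2) fails.

Suppose that $X$ lies in a weakly admissible set. By Proposition 4.5, weak defense then says that $E$ attacks every closed attacker of $X$ contained in some $Z$ with $E\sqsubseteq Z$. Each such $Z$ is itself closed. Moreover, $E$ does not attack $Z$, by conflict-freeness and (O1). So the condition holds iff no such $Z$ attacks $X$, which is (W2). ∎

**Proof of Theorem 5.5.** Examples 5.1, 5.3, and 5.4 give the seven failures. Theorem 4.7 and Corollary 4.8 cover $\mathit{adm}^w$ and $\mathit{pref}^w$.

Let $E$ belong to $\mathit{grd}(F)$ or $\mathit{com}^s(F)$, so that $E$ is complete. By Lemma 4.4(1), $\emptyset$ is closed in $F^E$ and attacks nothing there. No $a\in A^E$ is defended by $E$, so each such $a$ has an attacker in $F$ that avoids $E^+$. Hence, in $F^E$, the closed set $A^E$ attacks every argument, and $\emptyset$ defends none.

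It follows that $\emptyset$ is complete in $F^E$, and thus is the only grounded set. It is also the only strongly defended set, since the members of a minimal nonempty one would be defended by $\emptyset$. In both cases $E'=\emptyset$, and **(M)** holds. ∎

## C Omitted Proofs of Section 6

**Proof of Proposition 6.1.** Let $E\in\mathit{adm}(F)$ and $E'\in\mathit{adm}(F^E)$. By **(L)** and **(M)** from Theorem 4.7, $E\cup E'$ is weakly admissible, and hence closed and conflict-free.

We claim that if $D\subseteq E'$ defends $a\in A^E$ in $F^E$, then $E\cup D$ defends $a$ in $F$. Let $Y$ be a closed attacker of $a$ that $E$ does not attack. By hypothesis $E\cup Y$ is closed, so $Y\setminus E$ is regular. By Lemma 4.4(1), it is a closed attacker of $a$ in $F^E$, so $D$ attacks it. This attack is not a constraint, because $D$ is conflict-free. Hence $E\cup D$ attacks $Y$, proving the claim.

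Taking $D=E'$ shows that $E\cup E'$ is admissible.

Now let $E$ and $E'$ be strongly admissible. By induction on $|D|$, the set $E\cup D$ is strongly defended for every $D\subseteq E'$ that is strongly defended in $F^E$. Indeed, members of $E$ keep their defending subsets. If $a\in D$ is defended in $F^E$ by a strongly defended $D'\subseteq D\setminus\{a\}$, then $E\cup D'$ is strongly defended and defends $a$ in $F$. So $E\cup E'$ is strongly admissible.

For $\mathit{pref}$ and $\mathit{pref}^s$, maximality of $E$ now gives $E\cup E'=E$. ∎

**Proof of Theorem 6.3.** **(M)** and **(CM).** Let $E\in\mathit{adm}^w(F)$ and $E'\subseteq A^E$. We show that
$$E'\in\mathit{com}^{w*}(F^E)\quad\text{iff}\quad E\cup E'\in\mathit{com}^{w*}(F).$$
By Theorem 4.7, we may assume that both sets are weakly admissible in their frameworks. In particular, $E'$ is regular.

Let $E'\subsetneq X\subseteq A\setminus E$. By the same theorem, $X$ lies in a weakly admissible set of $F^E$ iff $E\cup X$ lies in one of $F$. Assume this is so, which gives $X\subseteq A^E$. By Lemma 4.4, the sets $Y$ with $E\cup E'\sqsubseteq Y$ are the sets $E\cup Z$ with $E'\sqsubseteq^E Z$, and $E\cup Z$ attacks $X$ in $F$ iff $Z$ attacks $X$ in $F^E$. No such $Y$ attacks $E$, since $\emptyset\sqsubseteq E\cup E'$. So (W2) holds for $E'$ and $X$ in $F^E$ iff it holds for $E\cup E'$ and $E\cup X$ in $F$. This proves the equivalence.

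If $E\in\mathit{grd}^{w*}(F)$, the equivalence gives $\mathit{grd}^{w*}(F^E)=\{\emptyset\}$. Also, $E\cup E'\in\mathit{grd}^{w*}(F)$ iff $E'=\emptyset$. Both principles follow.

**(PRS).** For a weakly admissible $E$, condition (W2) depends only on $\mathit{adm}^w(F)$, on the sets $Z$ with $E\sqsubseteq Z$, and on the arguments these sets attack. By the proof of Theorem 4.7, $E$ and all such $Z$ are safe, and deleting a paradoxical link changes none of these data.

**Coincidence.** Suppose that every set is closed and that $E\in\mathit{adm}^w(F)$ defends $X\supseteq E$. If $X$ attacked itself, then $E$ would attack $X$. Being a closed attacker of $X$, the set $E$ would then attack itself, which is impossible. So $X$ is admissible, and weakly admissible by **(L)**. Since $E$ attacks no $Z$ with $E\sqsubseteq Z$, no such $Z$ attacks $X$. Thus (W1) implies (W2) for supersets of $E$, and Proposition 5.2 completes the proof. ∎
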